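\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Prob}{\textnormal{Prob}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bz}{\mathbf{0}}

\title{\textbf{When Rivals Stop Mirroring:\\ Two Sharp Limits of Reward Schedule Alignment in Majoritarian Team Contests}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Kuang, Lu and Zhu (2026) show that rival managers in a majoritarian team contest divide fixed reward budgets in the same proportions when battle odds are concave in rewards. We find two exact limits of this alignment. First, let managers choose their budgets at a linear sunk cost, with Tullock battles of common power $r\le1$ and arbitrary cost ratios. Let $M$ be the expected margin of victory at the common reward ratio that makes the teams equally likely to win. If $rM\le2$, the Nash equilibrium is unique, explicit, and aligned. If $rM>2$, both managers mix, and no equilibrium is aligned unless all battles have the same cost ratio. In this game a pure equilibrium exists exactly when the first-order candidate gives both managers nonnegative payoffs. Second, with fixed budgets and a common ratio-form technology, an aligned equilibrium exists at all costs if and only if each side's probability of losing a battle is log-convex in its own reward.
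\end{abstract}

\section{Introduction}

An organization that needs a majority of local victories makes two decisions: how much to commit, and where to put it. A federation sets up a bonus fund and divides it among its players. A party raises money and divides it among districts. Kuang, Lu and Zhu (2026), henceforth KLZ, study the second decision. When budgets are fixed and each side's odds in a battle are concave in its reward, rival managers choose identical shares, however different their teams are. Each share is proportional to the battle's \emph{salience}, the product of discriminatory power, closeness, and pivotality. KLZ call this \emph{reward schedule alignment}. We ask how far it extends.

Their own three-battle example shows what is at stake. The battles are lotteries, and at equal rewards team $A$'s odds are $1$, $4$, and $2$. Suppose both managers value victory at one and must pay for their funds. The first-order conditions reproduce the aligned shares. But they also ask manager $B$ to spend $131/450$ for a winning probability of $120/450$, so she would rather withdraw. Once a manager randomizes over her budget, her rival no longer knows which battles will be close or pivotal, and it is unclear why the two should agree on shares.

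Our main result determines when they do. Managers choose budgets at a linear sunk cost. Battles have Tullock technologies with a common power $r\le1$ and arbitrary cost ratios. Take the reward ratio, common to all battles, at which the teams are equally likely to win, and let $M$ be the expected number of battles by which the winner then leads. Unless all cost ratios coincide,
\[
\text{an aligned equilibrium, pure or mixed, exists}\quad\Longleftrightarrow\quad rM\le2 .
\]
The criterion does not involve the managers' values of victory. When it holds, the equilibrium is unique. Either it is pure, or one manager randomizes between withdrawal and a single schedule with the same shares as her rival's. When it fails, each manager randomizes over several nonzero schedules. The criterion always holds with three or five battles. With seven, it holds at all costs only if $r\le32/35$.

The same theorem settles pure-strategy existence in this game. The first-order candidate is an equilibrium if and only if neither manager loses money at it. No other deviation needs to be checked, whatever the number of battles. This test can fail as soon as the powers differ across battles, even by an arbitrarily small amount.

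Our second result keeps budgets fixed and varies the technology within the ratio-form class. Concavity of the odds is more than alignment requires. It suffices that each side's probability of losing a battle be log-convex in its own reward. This condition cannot be weakened: if two battles share a technology that violates it, then no aligned equilibrium exists on an open set of costs. For the serial technology with exponent $\gamma$, concave odds require $\gamma\le1/3$, whereas the exact boundary is $\gamma=1/2$. All-pay auction battles lie beyond it.

The technical obstacle is that a manager who changes her budget also wants to change her shares, and her payoff is not concave. We compute the exact largest curvature of the majority probability as a function of the battles' hazards, defined as minus the log probabilities of losing. For Tullock battles of common power $r\le 1$, the formula shows that a manager's payoff against a fully funded schedule is concave wherever her expected number of wins is at most $1/r$ short of a majority. This region is convex and contains every nonzero best response.

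All results concern unweighted majority rule, independent battles, and the managers' reduced-form game, completed at zero rewards as in KLZ. When $rM>2$, we do not establish uniqueness or measure how far apart the schedules are.

The closest work is KLZ, which builds on the team contest of Fu, Lu and Pan (2015). Its December 2026 revision proves strict log-concavity in the odds for every count threshold, rules out mixed equilibria, and shows that the bound $r\le1$ is sharp within the Tullock family. It also lets an organizer choose a common prize pool. Our second theorem gives the boundary among general ratio-form technologies, and in our first the rivals choose their own pools. For weighted majorities with fixed budgets, aligned shares appear in Lake (1979) and Duffy and Matros (2015).

With chosen budgets, the reduced form is the majority-seeking campaign game of Snyder (1989) with a power technology. Snyder derives the role of closeness and pivotality in a pure equilibrium. The sharp existence results that we know assume identical battles. Klumpp and Polborn (2006) find the transition from pure to mixed equilibrium for symmetric contestants. Fan, Kuang and Lu (2026) allow unequal costs and show that $r\le1/\lceil n/2\rceil$ is the sharp bound for a pure equilibrium at all cost ratios with $n$ battles. Kuang and Lu (2026) describe the pure, one-sided mixed, and two-sided mixed regimes and prove uniqueness in each. These papers use an averaging argument to show that effort is spread evenly, which leaves a one-dimensional game. With heterogeneous battles that reduction is unavailable, and we show that its analogue is false exactly when $rM>2$.

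We also borrow from two other lines of work. The construction in which the weaker side mixes with withdrawal comes from single Tullock contests with power between one and two (Nti, 1999; Wang, 2010; Ewerhart, 2017; Feng and Lu, 2017). Our curvature bound uses the inequalities of Marcus and Lopes (1957). One of its consequences, log-concavity in hazards, is close to known applications of Lorentzian polynomials (Br\"and\'en and Huh, 2020; Kova\v{c}evi\'c, 2026). The chosen-budget theorem uses the finer bound.

Section~\ref{sec:model} describes the two games, and Section~\ref{sec:eq} states and proves the main results. Section~\ref{sec:disc} examines the assumptions and implications, and Section~\ref{sec:conc} concludes. Auxiliary proofs are in the Appendix.

\section{Model}\label{sec:model}

Teams $A$ and $B$ meet in $n=2N+1$ battles, where $N\ge1$, and the team with at least $N+1$ wins takes the contest. The managers simultaneously announce schedules $\bv_i\in\mathbb R^n_+$, where $v_{it}$ is paid to team $i$'s player in battle $t$ if her team wins. We write $j$ for the rival of $i$ and $|\bv_i|\triangleq\sum_tv_{it}$ for the budget. A schedule is \emph{interior} if all its entries are positive. Let $\Prob_i(\bv_A,\bv_B)$ be team $i$'s probability of victory.

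In the \textbf{fixed-budget game} of KLZ, manager $i$ maximizes $\Prob_i$ subject to $|\bv_i|=W_i$, where $W_i>0$ is given. In the \textbf{chosen-budget game}, she may announce any schedule and receives
\[
V_i\,\Prob_i(\bv_A,\bv_B)-|\bv_i| ,
\]
where $V_i>0$ is her value of victory. Thus the fund is paid for in advance and cannot be recovered. We set $\nu\triangleq V_A/V_B$. Budgets above $V_i$ are strictly dominated by the zero schedule. In both games, equilibrium means Nash equilibrium, with mixed strategies allowed.

\begin{definition}[Alignment]
An equilibrium is \textbf{aligned} if there is a share vector $\boldsymbol\alpha\ge\bz$ with $|\boldsymbol\alpha|=1$ such that $\bv_i=|\bv_i|\,\boldsymbol\alpha$ with probability one for both managers.
\end{definition}

An aligned equilibrium may have random budgets. In the fixed-budget game it is necessarily pure.

\subsection{Contest Technology}

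A (ratio-form) \emph{technology} is a continuously differentiable function $\psi:(0,\infty)\to(0,1)$ with $\psi'>0$, $\psi(0+)=0$, and $\psi(\infty)=1$. Battles are independent. At positive rewards, $A$ wins battle $t$ with probability
\begin{equation}\label{eq:csf}
p_t=\psi_t(z_t),\qquad z_t\triangleq\rho_t\,v_{At}/v_{Bt},
\end{equation}
where the \emph{cost ratio} $\rho_t>0$ is the marginal effort cost of $B$'s player divided by that of $A$'s. We put $q_t\triangleq1-p_t$. A battle funded by only one manager goes to her team, and a battle funded by neither is decided by a fair coin.

We take \eqref{eq:csf} as the definition of the managers' game. It is the reduced form that KLZ derive from the effort stage. If $\psi_t$ is applied to the effort ratio and each player's winning probability is concave in her own effort, the first-order conditions make the effort ratio equal to $z_t$.

We use two alternative assumptions.

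\begin{assumption}[Common power]\label{ass:power}
There is $r\in(0,1]$ such that $\psi_t(z)=z^r/(1+z^r)$ for all $t$.
\end{assumption}

Battle-specific Tullock biases are covered, since they can be absorbed into $\rho_t$.

\begin{definition}[Hazard condition]
A technology $\psi$ satisfies the \textbf{hazard condition} if
\[
z\mapsto-\log\bigl(1-\psi(z)\bigr)\qquad\text{and}\qquad z\mapsto-\log\psi(1/z)
\]
are both concave on $(0,\infty)$.
\end{definition}

Each function is minus the log of one side's probability of losing, which we call that side's \emph{hazard}. The hazard equals $\log(1+\text{odds})$, so KLZ's assumption of concave odds implies the hazard condition. The hazard condition in turn makes each side's winning probability concave.

\subsection{Preliminaries}

Let $X$ be the number of battles won by $A$. Let $X_{-t}$ omit battle $t$, and let $X_{-st}$ omit battles $s$ and $t$. Define
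\[
F\triangleq\Pr(X\ge N+1),\quad \mu\triangleq\sum_tp_t,\quad
\theta_t\triangleq\Pr(X_{-t}=N)=\frac{\partial F}{\partial p_t},\quad Z\triangleq\sum_tp_tq_t\theta_t .
\]
Here $\theta_t$ is the \emph{pivotality} of battle $t$. For every function $\varphi$ and every $\bp\in[0,1]^n$,
\begin{equation}\label{eq:cov}
\sum_tp_tq_t\frac{\partial}{\partial p_t}\E[\varphi(X)]=\E[(X-\mu)\varphi(X)],
\end{equation}
because the $t$-th term on the left is the covariance of $\varphi(X)$ with the indicator that $A$ wins battle $t$. In particular,
\begin{equation}\label{eq:Z}
Z=\E\bigl[(X-\mu)\mathbf 1\{X\ge N+1\}\bigr]\ge(N+1-\mu)F .
\end{equation}

At interior schedules, \eqref{eq:csf} gives
\begin{equation}\label{eq:marg}
v_{At}\frac{\partial\Prob_A}{\partial v_{At}}=v_{Bt}\frac{\partial\Prob_B}{\partial v_{Bt}}=\theta_t\,z_t\psi_t'(z_t)>0 .
\end{equation}
Suppose $v_{At}/v_{Bt}=y$ in every battle. We then write $P(y)$ for $\Prob_A$ and $S_t(y)$ for the common value in \eqref{eq:marg}, which is KLZ's \emph{salience}. Total salience is $S(y)\triangleq\sum_tS_t(y)=yP'(y)$. Under Assumption~\ref{ass:power}, $S_t=rp_tq_t\theta_t$ and $S=rZ$.

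The first lemma is due to KLZ. The Appendix repeats the short argument to confirm that it needs no curvature assumption.

\begin{lemma}\label{lem:fixed}
For any technologies, the profile $v_{it}=W_iS_t(y)/S(y)$ with $y=W_A/W_B$ satisfies the first-order conditions of the fixed-budget game. No other profile can be a pure equilibrium.
\end{lemma}

For chosen budgets, define
\[
D_A(y)\triangleq P(y)-S(y),\qquad D_B(y)\triangleq1-P(y)-S(y),
\]
and let
\[
I\triangleq\{y>0:\ D_A(y)\ge0\text{ and }D_B(y)\ge0\}
\]
be the \emph{participation set}.

\begin{lemma}\label{lem:chosen}
For any technologies, every equilibrium of the chosen-budget game has the following properties.

(i) Each manager funds each battle with positive probability.

(ii) Suppose each manager $i$ uses a single nonzero schedule $\bv_i$, chosen with probability $\beta_i$. Then $v_{it}=\beta_jV_iS_t(y)$ for all $t$, where $y=\nu\beta_B/\beta_A$ is the common reward ratio, and $y\in I$.
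\end{lemma}

In particular, the only candidate for a pure equilibrium is $v_{it}=V_iS_t(\nu)$. It pays manager $i$ the amount $V_iD_i(\nu)$.

\section{Equilibrium Characterization}\label{sec:eq}

We first describe the participation set and state the two main theorems. We then derive both from a bound on the curvature of the majority probability, which is proved last.

\subsection{The Parity Margin}

The function $P$ increases strictly from $0$ to $1$, so there is a unique $y_0$ with $P(y_0)=1/2$.

\begin{definition}[Parity margin]
The \textbf{parity margin} is $M\triangleq\E|2X-n|$, evaluated at the common reward ratio $y_0$.
\end{definition}

At $y_0$, the covariance in \eqref{eq:Z} equals $\E[(X-n/2)(\mathbf 1\{X\ge N+1\}-1/2)]=M/4$. Under Assumption~\ref{ass:power}, therefore,
\begin{equation}\label{eq:parity}
D_A(y_0)=D_B(y_0)=\frac{2-rM}{4}.
\end{equation}
The product $rM=4S(y_0)$ is the elasticity of the odds $P/(1-P)$ at $y_0$. It can be read as the discriminatory power of the contest as a whole.

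\begin{lemma}\label{lem:interval}
Under Assumption~\ref{ass:power}, $I$ is nonempty if and only if $rM\le2$. In that case $I=\{y>0:\underline y\le y\le\overline y\}$ for some $0\le\underline y\le y_0\le\overline y\le\infty$. Moreover, $D_A(\underline y)=0$ if $\underline y>0$, and $D_B(\overline y)=0$ if $\overline y<\infty$.
\end{lemma}

\subsection{Main Results}

\begin{theorem}[The Limit with Chosen Budgets]\label{thm:chosen}
Consider the chosen-budget game under Assumption~\ref{ass:power}, with any $N\ge1$, any cost ratios, and any values $V_A,V_B>0$.
\begin{enumerate}
\item[(i)] A pure equilibrium exists if and only if $S(\nu)\le\min\{P(\nu),1-P(\nu)\}$.
\item[(ii)] If $rM\le2$, the equilibrium is unique and aligned. Let $y^*$ be the point of $I$ closest to $\nu$, and put
\[
\beta_A=\min\{1,\nu/y^*\},\qquad\beta_B=\min\{1,y^*/\nu\},\qquad v^*_{it}=\beta_jV_i\,S_t(y^*).
\]
Manager $i$ announces $\bv_i^*$ with probability $\beta_i$ and the zero schedule otherwise.
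\item[(iii)] If $rM>2$, an equilibrium exists, and in every equilibrium each manager randomizes over at least two nonzero schedules. If, in addition, the cost ratios are not all equal, no equilibrium is aligned.
\end{enumerate}
\end{theorem}

The last qualification is necessary. With identical battles, every equilibrium spreads each realized budget evenly (Kuang and Lu, 2026, Proposition~1).

Return to the example with $r=1$ and $(\rho_1,\rho_2,\rho_3)=(1,4,2)$. Here $y_0=1/2$ and $M=13/9$, so part (ii) applies at all values. We have
\[
1-P(y)=\frac{1+7y}{1+7y+14y^2+8y^3},
\]
and $D_B(y)$ has the sign of $1+14y+35y^2-16y^3-56y^4$. Hence $\overline y\approx0.841$. With equal values, manager $B$ withdraws with probability about $0.159$. Otherwise she uses the same shares as $A$, approximately $(0.335,0.282,0.383)$.

The parity margin is largest when battles are identical. This gives a bound that is uniform in costs.

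\begin{corollary}\label{cor:uniform}
Fix $N$ and impose Assumption~\ref{ass:power}. The chosen-budget game has an aligned equilibrium for all cost ratios and values if and only if
\[
r\le r_N\triangleq\frac{2^{2N+1}}{(2N+1)\binom{2N}{N}} .
\]
\end{corollary}

We have $r_1=4/3$, $r_2=16/15$, $r_3=32/35$, and $r_N\sim\sqrt{\pi/N}$. The number $r_N$ is also the power at which the pure candidate breaks even in the symmetric contest of Klumpp and Polborn (2006). The corollary shows that this number governs alignment for all patterns of asymmetry.

Our second theorem concerns KLZ's original game.

\begin{theorem}[The Limit with Fixed Budgets]\label{thm:fixed}
Consider the fixed-budget game with any $N\ge1$ and any $W_A,W_B>0$.
\begin{enumerate}
\item[(i)] If every $\psi_t$ satisfies the hazard condition, then for all cost ratios the aligned profile of Lemma~\ref{lem:fixed} is the unique equilibrium.
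\item[(ii)] Suppose two battles share a technology that violates the hazard condition. Whatever the other technologies are, there is a nonempty open set of cost ratios at which no pure equilibrium, and hence no aligned equilibrium, exists.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:chosen}}

Let $x_t\triangleq-\log q_t$ be $A$'s hazard in battle $t$. Let $\bg$ and $H$ be the gradient and Hessian of $F$ as a function of $\mathbf x\in(0,\infty)^n$. Since $\partial p_t/\partial x_t=q_t$, we have $g_t=q_t\theta_t>0$ and $\bg\cdot\bp=Z$.

\paragraph{Curvature bound.} Section~\ref{sec:curv} shows that, for all $\ba\in\mathbb R^n$,
\begin{equation}\label{eq:curv}
\ba^\top H\ba\le\frac{N-\mu}{Z}\,(\bg\cdot\ba)^2 ,
\end{equation}
with equality exactly when $\ba$ is a multiple of $\bp$.

The bound identifies a region on which a manager's problem is concave. We state the result for $A$. It holds for $B$ after exchanging labels.

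\begin{lemma}[Best responses]\label{lem:br}
Impose Assumption~\ref{ass:power}. Fix an interior $\bv_B$ and a number $V>0$, and define
\[
U(\bv)\triangleq V\,\Prob_A(\bv,\bv_B)-|\bv|,\qquad
C\triangleq\{\bv\in\mathbb R^n_+:\ \mu(\bv)\ge N+1-1/r\}.
\]

(i) The set $C$ is closed and convex, and $U$ is concave on it. The Hessian of $U$ is negative definite at every interior schedule in $C$.

(ii) Every nonzero maximizer of $U$ on $\mathbb R^n_+$ lies in $C$.

(iii) Suppose $\bv^*$ is interior, $\nabla U(\bv^*)=\bz$, and $U(\bv^*)\ge0$. Then $\bv^*$ maximizes $U$, and the only other possible maximizer is $\bz$.
\end{lemma}

\begin{proof}
(i) Each $p_t$ is continuous, increasing, and concave in $v_t\ge0$. Hence $U$ is continuous and $C$ is closed and convex. At an interior schedule,
\[
\frac{dx_t}{dv_t}=\frac{rp_t}{v_t},\qquad
\frac{d^2x_t}{dv_t^2}=-\frac{rp_t(1-rq_t)}{v_t^2}
=-\Bigl(\frac{dx_t}{dv_t}\Bigr)^2\Bigl(1+\frac{1-r}{rp_t}\Bigr).
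\]
Take a direction $\mathbf d\ne\bz$ and put $a_t=d_t\,rp_t/v_t$. The chain rule gives
\[
\frac1V\,\mathbf d^\top\nabla^2U\,\mathbf d
=\ba^\top H\ba-\sum_tg_ta_t^2-\frac{1-r}{r}\sum_t\frac{g_ta_t^2}{p_t}.
\]
By the Cauchy--Schwarz inequality, $(\bg\cdot\ba)^2\le Z\sum_tg_ta_t^2/p_t$. Together with \eqref{eq:curv}, this yields
\[
\frac1V\,\mathbf d^\top\nabla^2U\,\mathbf d
\le\Bigl(N+1-\mu-\frac1r\Bigr)\frac{(\bg\cdot\ba)^2}{Z}-\sum_tg_ta_t^2 .
\]
The right side is negative on $C$. Adding $\varepsilon>0$ to every entry of a schedule in $C$ gives an interior schedule in $C$, so concavity extends to all of $C$ by continuity.

(ii) We show that $C$ contains every $\bv\ne\bz$ such that $U(\bv)\ge0$ and $\tau\mapsto U(\tau\bv)$ is stationary at $\tau=1$. Nonzero maximizers have both properties, because $U(\bz)=0$. The derivative of $p_t$ in $\tau$ at $\tau=1$ is $rp_tq_t$, including when $v_t=0$. Stationarity therefore means $VrZ=|\bv|$. By \eqref{eq:Z},
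\[
r(N+1-\mu)F\le rZ=|\bv|/V\le F .
\]
Since $F\ge|\bv|/V>0$, we obtain $r(N+1-\mu)\le1$, as required.

(iii) The function $U$ is continuous and negative when $|\bv|>V$, so it has a maximizer. The argument for (ii) shows that $\bv^*\in C$. Suppose $\bv'\notin\{\bz,\bv^*\}$ were a maximizer. Then $\bv'\in C$, and the segment from $\bv^*$ to $\bv'$ consists of interior schedules in $C$, except possibly for its endpoint $\bv'$. Along it, $U$ is strictly concave with zero initial slope. Thus $U(\bv')<U(\bv^*)$, a contradiction. All maximizers therefore lie in $\{\bz,\bv^*\}$, and $U(\bv^*)\ge U(\bz)$.
\end{proof}

The Appendix derives Lemma~\ref{lem:interval} from part (i). We now prove the theorem.

\medskip\noindent\textbf{Existence when $rM\le2$.}
By Lemma~\ref{lem:interval}, $y^*$ is well defined. The stated schedules are interior and satisfy $v^*_{At}/v^*_{Bt}=\nu\beta_B/\beta_A=y^*$. Exchanging labels if needed, assume $\nu\ge y^*$, so that $\beta_A=1$.

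Manager $B$ faces $\bv_A^*$. By \eqref{eq:marg}, her payoff is stationary at $\bv_B^*$, where it equals $V_BD_B(y^*)\ge0$. By Lemma~\ref{lem:br}(iii), $\bv_B^*$ is a best response, and all best responses lie in $\{\bz,\bv_B^*\}$. If $\beta_B<1$, then $y^*=\overline y$ and her payoff is zero, so $\bz$ is also a best response.

Manager $A$'s payoff from $\bv$ is
\begin{equation}\label{eq:split}
(1-\beta_B)V_A\Prob_A(\bv,\bz)+\bigl[\beta_BV_A\Prob_A(\bv,\bv_B^*)-|\bv|\bigr].
\end{equation}
Every interior schedule maximizes the first term. The bracket is stationary at $\bv_A^*$, where it equals $\beta_BV_AD_A(y^*)\ge0$. By Lemma~\ref{lem:br}(iii), $\bv_A^*$ maximizes the bracket too. It is therefore a best response. Every best response must also maximize the bracket, and so lies in $\{\bz,\bv_A^*\}$.

\medskip\noindent\textbf{Uniqueness when $rM\le2$.}
The game has the same best responses as the zero-sum game in which $A$ receives $\Prob_A-|\bv_A|/V_A+|\bv_B|/V_B$. Its equilibria are therefore interchangeable, as in Klumpp and Polborn (2006). Any equilibrium strategy of manager $i$ is thus a best response to the rival's strategy constructed above. It puts some probability $\beta_i'$ on $\bv_i^*$ and the rest on $\bz$. By Lemma~\ref{lem:chosen}, $\beta'_A,\beta'_B>0$ and $v^*_{it}=\beta_j'V_iS_t(y^*)$. Hence $\beta_j'=\beta_j$ for both managers. This proves part (ii).

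\medskip\noindent\textbf{Pure equilibria.}
If a pure equilibrium exists, Lemma~\ref{lem:chosen} gives $\nu\in I$. Conversely, if $\nu\in I$, then $rM\le2$ by Lemma~\ref{lem:interval}, and the equilibrium above has $y^*=\nu$ and $\beta_A=\beta_B=1$. This proves part (i).

\medskip\noindent\textbf{Two-sided mixing when $rM>2$.}
Existence of a mixed equilibrium follows from a standard theorem, whose hypotheses are checked in Appendix~\ref{app:eq}. Suppose that in some equilibrium one manager, say $B$, uses a single nonzero schedule $\bv_B$, with probability $\beta_B$. By Lemma~\ref{lem:chosen}(i), $\bv_B$ is interior and $\beta_B>0$. Manager $A$'s payoff has the form \eqref{eq:split}, with $\bv_B$ in place of $\bv_B^*$. Call the bracket $U$. The first term is maximal at all interior schedules and $U$ is continuous, so every best response of $A$ maximizes $U$.

Let $\overline\bv\triangleq\E[\bv_A\mid\bv_A\ne\bz]$. It is interior by Lemma~\ref{lem:chosen}(i). By Lemma~\ref{lem:br}(i)--(ii) and Jensen's inequality, it maximizes $U$. By Lemma~\ref{lem:br}(iii), it is then the only nonzero maximizer. Thus $A$ also uses a single nonzero schedule, and Lemma~\ref{lem:chosen}(ii) makes $I$ nonempty. This contradicts Lemma~\ref{lem:interval}.

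\medskip\noindent\textbf{Failure of alignment when $rM>2$.}
Suppose $\rho_1<\rho_2$, after relabeling battles, and suppose an equilibrium is aligned with shares $\boldsymbol\alpha$. Write $W_i=|\bv_i|$ for the random budgets. By Lemma~\ref{lem:chosen}(i), $\boldsymbol\alpha$ is interior and each $W_i$ is positive with positive probability.

The quantity in \eqref{eq:marg} is at most $r/4$. By dominated convergence, each manager's expected payoff is continuously differentiable at interior schedules. In particular, $w\boldsymbol\alpha$ is a best response for every $w>0$ in the support of her budget. Let $\overline w_i\in(0,V_i]$ be the largest point of that support. The first-order conditions at $\overline w_i\boldsymbol\alpha$ are, for all $t$,
\[
V_A\,\E\bigl[S_t(\overline w_A/W_B);\,W_B>0\bigr]=\overline w_A\alpha_t,\qquad
V_B\,\E\bigl[S_t(W_A/\overline w_B);\,W_A>0\bigr]=\overline w_B\alpha_t .
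\]
With $\Delta(y)\triangleq S_1(y)/\alpha_1-S_2(y)/\alpha_2$, they imply
\begin{equation}\label{eq:Delta}
\E\bigl[\Delta(\overline w_A/W_B);\,W_B>0\bigr]=0,\qquad
\E\bigl[\Delta(W_A/\overline w_B);\,W_A>0\bigr]=0 .
\end{equation}

Let $c_t=\rho_t^r$, and let $e_m$ denote the elementary symmetric polynomial of degree $m$. The product $p_t\theta_t$ is the probability that $A$ wins battle $t$ and exactly $N$ others. At ratio $y$,
\[
p_t\theta_t=\frac{c_t\,e_N(\mathbf c_{-t})\,y^{r(N+1)}}{\prod_s(1+c_sy^r)},
\qquad\text{so}\qquad
\frac{S_1(y)}{S_2(y)}=\frac{c_1e_N(\mathbf c_{-1})}{c_2e_N(\mathbf c_{-2})}\cdot\frac{1+c_2y^r}{1+c_1y^r}.
\]
This ratio is strictly increasing in $y$. By \eqref{eq:Delta} and continuity, $\Delta$ vanishes at some $\hat y>0$. Hence $\Delta(y)$ has the sign of $y-\hat y$.

If $\overline w_A/\overline w_B\ge\hat y$, the first integrand in \eqref{eq:Delta} is nonnegative. It must then vanish, so $W_B=\overline w_A/\hat y$ almost surely on $\{W_B>0\}$. If $\overline w_A/\overline w_B\le\hat y$, the second integrand is nonpositive, so $W_A=\hat y\,\overline w_B$ almost surely on $\{W_A>0\}$. In either case one manager uses a single nonzero schedule, which the previous step excludes. This proves part (iii). \qed

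\subsection{Proof of Theorem~\ref{thm:fixed}}

\noindent\textbf{Sufficiency.}
By \eqref{eq:Z}, $(N-\mu)/Z<1/F$. Hence \eqref{eq:curv} gives
\[
\ba^\top(\nabla^2\log F)\,\ba=\frac{\ba^\top H\ba}{F}-\frac{(\bg\cdot\ba)^2}{F^2}<0
\]
whenever $\bg\cdot\ba\ne0$. If $\bg\cdot\ba=0$ and $\ba\ne\bz$, then $\ba$ is not a multiple of $\bp$, so \eqref{eq:curv} is strict and the same conclusion holds. Thus $\log F$ is increasing and strictly concave in the hazards.

Let $(\bv_A^*,\bv_B^*)$ be the profile of Lemma~\ref{lem:fixed}, and let $G=\Prob_A(\cdot,\bv_B^*)$. Each hazard is strictly increasing and concave in $v_{At}$, so $\log G$ is strictly concave on interior schedules. The first-order conditions then make $\bv_A^*$ the unique maximizer among feasible interior schedules.

The function $G$ is continuous on $\mathbb R^n_+$, so the inequality $G\bigl((\bv+\bv_A^*)/2\bigr)^2\ge G(\bv)G(\bv_A^*)$ also holds for boundary schedules $\bv$. If a feasible boundary schedule did at least as well as $\bv_A^*$, this interior midpoint would too, which is impossible. Hence $\bv_A^*$ is the unique best response to $\bv_B^*$. The second half of the hazard condition gives the same result for $B$. The game is constant-sum, so interchangeability excludes every other equilibrium.

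\medskip\noindent\textbf{Necessity.}
Let battles $1$ and $2$ share the technology $\psi$. Exchanging team labels if needed, suppose $\chi\triangleq-\log(1-\psi)$ is not concave. As $\chi$ is continuous, there are $z>0$ and $d\in(0,1)$ with
\[
\chi((1+d)z)+\chi((1-d)z)>2\chi(z).
\]
Set $\rho_1=\rho_2=zW_B/W_A$. The candidate of Lemma~\ref{lem:fixed} then has $v_{A1}=v_{A2}$ and $z_1=z_2=z$. Let $A$ move a fraction $d$ of $v_{A2}$ to battle $1$. This changes $(z_1,z_2)$ to $((1+d)z,(1-d)z)$ and affects no other battle.

Now send $\rho_t\to\infty$ in $N$ of the other battles and $\rho_t\to0$ in the remaining $N-1$. In the limit, $A$ loses exactly when she loses battles $1$ and $2$. Her gain from the deviation therefore converges to
\[
e^{-2\chi(z)}-e^{-\chi((1+d)z)-\chi((1-d)z)}>0 .
\]
So the gain is positive at some finite, positive cost ratios. The candidate and the gain from this transfer are continuous in $(\rho_1,\dots,\rho_n)$, so the gain is positive on an open set. On that set, Lemma~\ref{lem:fixed} leaves no pure equilibrium. \qed

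\subsection{Proof of the Curvature Bound}\label{sec:curv}

\begin{theorem}\label{thm:curv}
For every $N\ge1$ and $\bp\in(0,1)^n$, inequality \eqref{eq:curv} holds for all $\ba\in\mathbb R^n$, with equality exactly when $\ba$ is a multiple of $\bp$.
\end{theorem}

We use the following result of Marcus and Lopes (1957): for $1\le m\le n$, the functions $e_m^{1/m}$ and $e_m/e_{m-1}$ are concave on $(0,\infty)^n$. The proof has three steps. We show that $H$ is negative definite along the level set of $F$, compute $H\bp$ exactly, and combine the two.

\begin{proof}
Differentiating $g_t=q_t\theta_t$ gives $H_{tt}=-g_t$ and, for $s\ne t$,
\[
H_{st}=q_sq_t\frac{\partial\theta_t}{\partial p_s}
=q_sq_t\bigl[\Pr(X_{-st}=N-1)-\Pr(X_{-st}=N)\bigr].
\]

\emph{Step 1: if $\bg\cdot\ba=0$ and $\ba\ne\bz$, then $\ba^\top H\ba<0$.}
Let $L$ be the set of battles that $A$ loses. Then
\begin{align*}
g_t&=\Pr(t\in L,\ |L|=N+1),\\
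H_{st}&=\Pr(s,t\in L,\ |L|=N+2)-\Pr(s,t\in L,\ |L|=N+1)\qquad(s\ne t).
\end{align*}
As in KLZ, we use the loss odds $\phi_t=q_t/p_t$. We have $\Pr(L=J)=\kappa\prod_{t\in J}\phi_t$, where $\kappa=\prod_tp_t$. Define
\[
E_m(\tau)\triangleq e_m\bigl(\phi_1(1+\tau a_1),\dots,\phi_n(1+\tau a_n)\bigr).
\]
Expanding in $\tau$ gives $\bg\cdot\ba=\kappa E_{N+1}'(0)$ and
\begin{equation}\label{eq:quad}
\ba^\top H\ba=\kappa E_{N+2}''(0)-\sum_{|J|=N+1}\Pr(L=J)\Bigl(\sum_{t\in J}a_t\Bigr)^2 .
\end{equation}
By assumption $E'_{N+1}(0)=0$, so concavity of $e_{N+1}^{1/(N+1)}$ gives $E''_{N+1}(0)\le0$. Since $N+2\le n$, the ratio $e_{N+2}/e_{N+1}$ is concave as well. Differentiating $E_{N+2}/E_{N+1}$ twice at zero yields
\[
E''_{N+2}(0)\le\frac{E_{N+2}(0)}{E_{N+1}(0)}\,E''_{N+1}(0)\le0 .
\]
The sum in \eqref{eq:quad} vanishes only if every $N+1$ entries of $\ba$ add up to zero. Comparing sets that differ in one element would then make all entries equal, and hence zero. So the sum is positive, and $\ba^\top H\ba<0$.

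\emph{Step 2: $H\bp=(N-\mu)\bg$.}
Apply \eqref{eq:cov} to the battles other than $t$, with $\varphi$ the indicator of exactly $N$ wins. This gives
\[
\sum_{s\ne t}p_sq_s\frac{\partial\theta_t}{\partial p_s}=(N-\mu+p_t)\theta_t .
\]
Therefore $(H\bp)_t=q_t(N-\mu+p_t)\theta_t-p_tq_t\theta_t=(N-\mu)g_t$.

\emph{Step 3: general directions.}
Write $\ba=\lambda\bp+\mathbf b$ with $\lambda=(\bg\cdot\ba)/Z$, so that $\bg\cdot\mathbf b=0$. By Step 2, $\mathbf b^\top H\bp=0$ and $\bp^\top H\bp=(N-\mu)Z$. Hence
\[
\ba^\top H\ba=\frac{N-\mu}{Z}(\bg\cdot\ba)^2+\mathbf b^\top H\mathbf b .
\]
By Step 1, the last term is negative unless $\mathbf b=\bz$.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{The Roles of the Assumptions}

\paragraph{The common power.} With fixed budgets, Tullock powers may vary freely in $(0,1]$ across battles. The participation test of Theorem~\ref{thm:chosen}(i) does not tolerate such variation.

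\begin{proposition}\label{prop:powers}
Let $0<\varepsilon<1/6$. Consider the chosen-budget game with $V_A=V_B=1$ and three Tullock battles with powers $\frac12+\varepsilon$, $\frac12+\varepsilon$, and $\frac12-3\varepsilon$. For some cost ratios, both managers earn strictly positive payoffs at the first-order candidate, yet no pure equilibrium exists.
\end{proposition}

These battles have concave odds. Log-concavity of the winning probability is therefore not enough for Theorem~\ref{thm:chosen}(i).

\paragraph{The hazard condition.} The serial technology of Alcalde and Dahm (2007) separates the hazard condition from its neighbors. For $\gamma\in(0,1]$, it is
\[
\psi(z)=\tfrac12z^\gamma\quad(z\le1),\qquad\psi(z)=1-\tfrac12z^{-\gamma}\quad(z\ge1).
\]
It treats the two sides symmetrically, so it suffices to examine $A$. For $z\ge1$, her winning probability, hazard, and odds are all concave. For $z\le1$, let $o=\psi/(1-\psi)$, which ranges over $(0,1]$. The first derivatives of the three functions have elasticities
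\[
\gamma-1,\qquad\gamma-1+\gamma o,\qquad\gamma-1+2\gamma o,
\]
respectively. The functions are therefore concave exactly when $\gamma\le1$, $\gamma\le1/2$, and $\gamma\le1/3$.

For $1/3<\gamma\le1/2$, Theorem~\ref{thm:fixed} gives alignment although the odds are not concave. For $1/2<\gamma\le1$, each player's effort problem is concave, yet at some costs the managers have no pure equilibrium. The case $\gamma=1$ is also the reduced form of an all-pay auction, in which a player with relative stake $z\le1$ wins with probability $z/2$ (Baye, Kovenock and de Vries, 1996).

\subsection{Comparative Statics and Implications}

Impose Assumption~\ref{ass:power} and let budgets be chosen. When $rM\le2$, the managers' relative values affect reward shares only within the participation set. Once $\nu$ exceeds $\overline y$, the nonzero schedules are
\[
v^*_{At}=\overline y\,V_BS_t(\overline y),\qquad v^*_{Bt}=V_BS_t(\overline y).
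\]
A further rise in $V_A$ changes neither schedule. It only lowers the probability $\overline y/\nu$ that $B$ competes.

A contest with many battles can still have a small parity margin. Take five lottery battles with cost ratio $1$, and add any number of pairs of lottery battles with cost ratios $R$ and $1/R$. Then $y_0=1$, and $M\to15/8$ as $R\to\infty$. For large $R$ the equilibrium is unique and aligned. In contrast, seven lottery battles with nearly equal cost ratios have $M$ close to $35/16$, and any small difference among those ratios rules out alignment. In electoral terms, the model predicts common shares when a legislature has few competitive seats, even if it has many safe ones.

\section{Concluding Remarks}\label{sec:conc}

We have located two boundaries of reward schedule alignment under majority rule. With fixed budgets and a common ratio-form technology, alignment holds at all costs exactly when hazards are concave. With chosen budgets and nonidentical Tullock battles of common power $r\le1$, it holds exactly when $rM\le2$.

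Two questions remain open. When $rM>2$ and battles differ, we do not know whether the equilibrium is unique or whether one manager always earns zero. When powers differ across battles, the participation test can fail, and we have no simple criterion to replace it.

\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Proofs for Section~\ref{sec:model}}

Both proofs use one observation: $\theta_t=0$ if and only if some team is the sole funder of at least $N+1$ battles other than $t$. Indeed, an even split of those $2N$ battles has positive probability exactly when neither team has more than $N$ sure wins among them.

\subsection*{Proof of Lemma~\ref{lem:fixed}}

In a pure equilibrium each team wins with positive probability, since funding every battle guarantees this. Hence $\theta_t>0$ for every $t$.

If only manager $i$ funds battle $t$, she gains by moving half of $v_{it}$ to a battle that she is not sure to win. If neither funds battle $t$, let $A$ move $\varepsilon$ there from a battle she funds. Her gain tends to $\theta_t/2>0$ as $\varepsilon\to0$. So both schedules are interior.

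By \eqref{eq:marg}, the first-order conditions are $\lambda_Av_{At}=\lambda_Bv_{Bt}=\theta_tz_t\psi'_t(z_t)$ for positive multipliers $\lambda_A,\lambda_B$. The reward ratio is thus the same in all battles and equals $y=W_A/W_B$. The conditions reduce to $\lambda_iv_{it}=S_t(y)$, whose only feasible solution is the stated profile. \qed

\subsection*{Proof of Lemma~\ref{lem:chosen}}

(i) Suppose $v_{Bt}=0$ almost surely. Then $v_{At}=0$ almost surely, because a positive reward could be halved without affecting any outcome. Raising $v_{At}$ to $\varepsilon$ would change $A$'s payoff by $V_A\E[\theta_t]/2-\varepsilon$, so $\theta_t=0$ almost surely. With probability one, then, some team is the sole funder of a majority of battles. At least one manager has positive expected spending, and halving all her rewards never changes the winner. This deviation is profitable, a contradiction. The argument for $A$ is symmetric.

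(ii) By (i), both schedules are interior and $\beta_A,\beta_B>0$. An interior schedule beats the zero schedule for sure. By \eqref{eq:marg}, the first-order conditions are therefore $v_{it}=\beta_jV_i\theta_tz_t\psi_t'(z_t)$. The reward ratio is $y=\nu\beta_B/\beta_A$ in every battle, and $v_{it}=\beta_jV_iS_t(y)$.

Manager $i$'s payoff from $\bv_i$ is $(1-\beta_j)V_i+\beta_jV_iD_i(y)$. The schedule $\varepsilon\bv_i$ pays at least $(1-\beta_j)V_i-\varepsilon|\bv_i|$. Letting $\varepsilon\to0$ gives $D_i(y)\ge0$. \qed

\section{Proofs for Section~\ref{sec:eq}}\label{app:eq}

\subsection*{Proof of Lemma~\ref{lem:interval}}

Take $\bv_B=\mathbf 1$, the vector of ones, in Lemma~\ref{lem:br}, so that $P(y)=\Prob_A(y\mathbf 1,\mathbf 1)$. If $D_A(y)\ge0$, then $rZ\le F$, and \eqref{eq:Z} gives $y\mathbf 1\in C$. By Lemma~\ref{lem:br}(i), $P''(y)<0$, so $D_A'(y)=-yP''(y)>0$. Consequently, if $D_A$ is nonnegative at some ratio, it is positive at all larger ratios. Exchanging labels, if $D_B$ is nonnegative at some ratio, it is positive at all smaller ratios.

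Suppose $y\in I$. If $y\le y_0$, then $D_A(y_0)\ge0$. If $y\ge y_0$, then $D_B(y_0)\ge0$. Either way, \eqref{eq:parity} gives $rM\le2$. Conversely, $rM\le2$ gives $y_0\in I$. The remaining claims follow by continuity, with $\underline y=\inf\{y:D_A(y)\ge0\}$ and $\overline y=\sup\{y:D_B(y)\ge0\}$. \qed

\subsection*{Existence in Theorem~\ref{thm:chosen}(iii)}

We use Reny (1999, Proposition~5.1 and Corollary~5.2). A game with compact metric strategy sets and bounded Borel payoffs has a mixed equilibrium if the sum of payoffs is upper semicontinuous and the mixed extension is payoff secure. Payoff security means that, at every mixed profile and for every $\eta>0$, each player has a strategy that earns at least her current payoff minus $\eta$ against all rival strategies in some weak neighborhood of the current one.

Restrict manager $i$ to $[0,V_i]^n$, which removes only schedules dominated by $\bz$, and divide her payoff by $V_i$. The payoffs then sum to $1-|\bv_A|/V_A-|\bv_B|/V_B$, which is continuous.

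Given a mixed strategy of $i$ and $\varepsilon\in(0,V_i)$, replace each realized $v_{it}$ by $\max\{v_{it},\varepsilon\}$. This does not lower her winning probability and costs at most $n\varepsilon/V_i$. Her payoff is jointly continuous on $[\varepsilon,V_i]^n\times[0,V_j]^n$, so the expected payoff of the modified strategy is continuous in the rival's mixed strategy. This establishes payoff security. \qed

\subsection*{Proof of Corollary~\ref{cor:uniform}}

Evaluate all quantities at $y_0$, and let $Y$ be binomial with parameters $n$ and $\overline p=\mu/n$. Hoeffding (1956, Theorem~3) shows that $\E[\varphi(X)]\le\E[\varphi(Y)]$ for convex $\varphi$. Put $m=\lfloor\mu\rfloor+1\in\{1,\dots,n\}$. By \eqref{eq:Z}, Hoeffding's theorem, and \eqref{eq:cov} applied to $Y$,
\begin{align*}
\frac M4=Z\le\E(X-\mu)_+&\le\E\bigl[(Y-\mu)\mathbf 1\{Y\ge m\}\bigr]\\
&=n\binom{n-1}{m-1}\overline p^{\,m}(1-\overline p)^{n+1-m}
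\le\frac{n!}{(n+1)^{n+1}}\,\omega_m\,\omega_{n+1-m},
\end{align*}
where $\omega_m=m^m/(m-1)!$. The last step maximizes over $\overline p$.

The ratio $\omega_{m+1}/\omega_m=(1+1/m)^{m+1}$ is decreasing, so $\omega_m\omega_{n+1-m}$ is largest at $m=N+1$. The bound there equals $(2N+1)\binom{2N}{N}2^{-2N-2}=1/(2r_N)$. Thus $M\le2/r_N$. Equality holds when all cost ratios coincide, since then every $p_t=1/2$.

If $r\le r_N$, Theorem~\ref{thm:chosen}(ii) applies at all costs. If $r>r_N$, then $rM>2$ at equal cost ratios. Both $y_0$ and $M$ are continuous in the cost ratios, so $rM>2$ also at nearby unequal ratios. There Theorem~\ref{thm:chosen}(iii) excludes alignment. \qed

\section{Proofs for Section~\ref{sec:disc}}

\subsection*{Proof of Proposition~\ref{prop:powers}}

Choose cost ratios so that $A$'s odds at equal rewards are $\delta$ in every battle. Then
\[
P(y)=\frac{\delta^2\bigl(y^{1+2\varepsilon}+2y^{1-2\varepsilon}\bigr)+\delta^3y^{3/2-\varepsilon}}
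{(1+\delta y^{1/2+\varepsilon})^2(1+\delta y^{1/2-3\varepsilon})}.
\]
As $\delta\to0$, we have $P(1)/\delta^2\to3$ and $S(1)/\delta^2\to3-2\varepsilon$. Hence $D_A(1)/\delta^2\to2\varepsilon$ and $D_B(1)\to1$. Both candidate payoffs are positive for small $\delta$.

If $A$ multiplies her candidate schedule by $y$, she earns $P(y)-yS(1)$. Divided by $\delta^2$, this tends to
\[
y^{1+2\varepsilon}+2y^{1-2\varepsilon}-(3-2\varepsilon)y .
\]
Fix $y$ large enough that this limit exceeds $2\varepsilon$. The deviation is then profitable for all small $\delta$. By Lemma~\ref{lem:chosen}, there is no other pure candidate. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Alcalde, J., and M. Dahm (2007). Tullock and Hirshleifer: A meeting of the minds. \emph{Review of Economic Design} 11, 101--124.

Baye, M. R., D. Kovenock, and C. G. de Vries (1996). The all-pay auction with complete information. \emph{Economic Theory} 8, 291--305.

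Br\"and\'en, P., and J. Huh (2020). Lorentzian polynomials. \emph{Annals of Mathematics} 192, 821--891.

Duffy, J., and A. Matros (2015). Stochastic asymmetric Blotto games: Some new results. \emph{Economics Letters} 134, 4--8.

Ewerhart, C. (2017). Revenue ranking of optimally biased contests: The case of two players. \emph{Economics Letters} 157, 167--170.

Fan, S., Z. Kuang, and J. Lu (2026). Generalized multidimensional contests with asymmetric players: Equilibrium and optimal prize design. arXiv:2602.21564.

Feng, X., and J. Lu (2017). Uniqueness of equilibrium in two-player asymmetric Tullock contests with intermediate discriminatory power. \emph{Economics Letters} 159, 61--64.

Fu, Q., J. Lu, and Y. Pan (2015). Team contests with multiple pairwise battles. \emph{American Economic Review} 105, 2120--2140.

Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. \emph{Annals of Mathematical Statistics} 27, 713--721.

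Klumpp, T., and M. K. Polborn (2006). Primaries and the New Hampshire effect. \emph{Journal of Public Economics} 90, 1073--1114.

Kova\v{c}evi\'c, M. (2026). Maximum probability of independence in transitive matroids. arXiv:2605.23291.

Kuang, Z., and J. Lu (2026). Equilibrium architecture in multi-battle contests with count-dependent prizes. arXiv:2609.02031.

Kuang, Z., J. Lu, and Y. Zhu (2026). Dividing the spoils: Strategic prize allocation in team contests. arXiv:2605.25349. Revised in December 2026 as ``Strategic prize allocation in team contests with pairwise battles: Equilibrium and optimal design.''

Lake, M. (1979). A new campaign resource allocation model. In \emph{Applied Game Theory}, Physica-Verlag, 118--132.

Marcus, M., and L. Lopes (1957). Inequalities for symmetric functions and Hermitian matrices. \emph{Canadian Journal of Mathematics} 9, 305--312.

Nti, K. O. (1999). Rent-seeking with asymmetric valuations. \emph{Public Choice} 98, 415--430.

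Reny, P. J. (1999). On the existence of pure and mixed strategy Nash equilibria in discontinuous games. \emph{Econometrica} 67, 1029--1056.

Snyder, J. M. (1989). Election goals and the allocation of campaign resources. \emph{Econometrica} 57, 637--660.

Wang, Z. (2010). The optimal accuracy level in asymmetric contests. \emph{B.E. Journal of Theoretical Economics} 10(1), Article 13.
\par
\endgroup

\end{document}
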